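# Sharp limits of the vector form for combinatorial graph problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX-CUT and related graph problems in vector form, with one real variable per node and a separable penalty in place of the binary constraint. We ask how good the worst local minimum can be made by the choice of penalty. On graphs whose maximum cut misses a fraction $\epsilon$ of the edges, the answer for sign rounding is asymptotically exact. For an explicit penalty, the signs of every second-order stationary point miss at most a fraction $\sqrt{2\epsilon}$, and no penalty improves the constant $\sqrt2$. When arbitrary entrywise rounding is allowed, the best approximation ratio lies between $0.755$ and $0.8$. Rank one therefore exceeds the $0.614$ guarantee of spectral partitioning, but cannot reach the $0.878$ of semidefinite programming. A vector ADMM attains both positive guarantees from almost every starting point.

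## 1 INTRODUCTION

Many partitioning problems on a graph with $n$ nodes take the form

$$
\text{minimize}\quad x^TCx\qquad\text{subject to}\quad x\in\{-1,1\}^n, \tag{1}
$$

with $C$ symmetric. The cheapest continuous methods for (1) keep a single real number per node, descend to a local minimum of a penalized objective, and round. This paper determines, up to small gaps, what such a local minimum can be made to guarantee.

### 1.1 Notation

The diagonal of $C$ only adds a constant to (1). We therefore assume that $C_{ii}=0$, that no row of $C$ vanishes, and that $\sum_{i,j}|C_{ij}|=1$. Put

$$
d_i=\sum_j|C_{ij}|,\qquad D=\mathbf{Diag}(d),\qquad L=D+C .
$$

Scalar functions act on vectors entrywise. We write $a_+=\max(a,0)$ and take $\mathbf{sign}(0)=1$. The projection of $\mathbb R$ onto $[-1,1]$ is denoted by $T$.

### 1.2 MAX-CUT and community detection

For $t\in[-1,1]^n$ define

$$
\mathrm{cut}(t)=\tfrac12(1-t^TCt),\qquad \mathrm{opt}=\max_{t\in\{-1,1\}^n}\mathrm{cut}(t).
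$$

If $C$ is a normalized weighted adjacency matrix and $t$ is binary, this is the fraction of edge weight that is cut. If $C$ has both signs, as in two-community detection, it is the weighted fraction of pairs that $t$ places as $C$ prefers. The function $\mathrm{cut}$ is affine in each coordinate, so a fractional $t$ can be made binary, one coordinate at a time, without loss.

Local search by single flips guarantees only half of the optimum. Trevisan [Tre12] passed this barrier with a recursive eigenvector method. It has ratio $0.531$ and cuts $1-4\sqrt\epsilon+8\epsilon$ when $\mathrm{opt}=1-\epsilon$ with $\epsilon\le1/16$. Soto [Sot15] improved the ratio to $0.614$.

### 1.3 Semidefinite relaxation

The semidefinite relaxation of (1) has value

$$
\mathrm{sdp}=\max\{\tfrac12(1-\mathbf{Tr}(CZ)) : Z\succeq0,\ \mathbf{diag}(Z)=\mathbf 1\}\ \ge\ \mathrm{opt}.
$$

Goemans and Williamson [GW95] round it with ratio $0.878$, which is optimal under the Unique Games Conjecture [KKMO07]. When $\mathrm{sdp}\ge1-\epsilon$, their cut misses at most $(2/\pi+o(1))\sqrt\epsilon$.

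The factorization $Z=RR^T$ with $R\in\mathbb R^{n\times r}$ [BM03] has no spurious second-order points for generic $C$ once $r(r+1)/2>n$ [BVB16]. The work closest to ours concerns smaller ranks. Montanari [Mon16] and Mei, Misiakiewicz, Montanari and Oliveira [MMMO17] test the Hessian at a local optimum against the semidefinite solution, an idea we also use. The latter paper obtains the ratio $0.878\,(1-\frac1{r-1})$ for $r\ge3$. This bound does not apply at $r=1$, and it first exceeds $0.755$ at $r=9$.

### 1.4 ADMM and penalties at rank one

Sun, Sun and Dai [SSD18] apply the alternating direction method of multipliers (ADMM) to rank-one reformulations of (1) and study convergence to KKT points. They observe good cuts in experiments, and they leave open how rank-one stationary points relate to the global optimum.

With the exact binary constraint, stationarity carries no such information. For their MAX-CUT cost, every binary $x$ has a multiplier $\mu$ with $\mu_ix_i\ge0$ for all $i$, so every cut is a fixed point of their vector iteration. The usual remedy is a soft penalty, such as the entropy of Hopfield and Tank [HT85] or the double wells used in Ising machines; see [ESM21, BMC26] for related continuous models.

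We treat all smooth even penalties at once. Section 2 constructs penalties for which every second-order stationary point gives a good cut. Section 3 shows that no penalty does much better, and that for sign rounding on nearly bipartite graphs ours is asymptotically optimal.

## 2 VECTOR FORM

We replace (1) by the minimization of

$$
F(x)=\tfrac12x^TCx+\sum_i d_i\,U(x_i). \tag{2}
$$

**Definition 2.1.** A *penalty* is an even $C^2$ function $U$ on a symmetric open interval, possibly $\mathbb R$, such that $U'(a)\ge a$ for some $a>0$.

The last condition is mild. Without it, $F$ keeps decreasing along the ray through a perfect cut of a bipartite graph. Every well $\lambda(a^2-1)^2$ with $\lambda>0$ is a penalty, and so is every positive multiple of the negative entropy on $(-1,1)$.

**Definition 2.2.** A point $x$ is *stable* if $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$. It is a *nondegenerate minimum* if moreover $\nabla^2F(x)\succ0$.

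### 2.1 Quality of Stable Points

Both of our penalties have the form

$$
U(a)=\frac{1+\kappa}{2}\,a^2-\int_0^a w_0(t)\,dt, \tag{3}
$$

where $w_0$ is odd and constant on $[1,\infty)$, and $\kappa>0$ is small. With $w_0=\mathbf{sign}$ and $\kappa=0$, this would be $\frac12\min_{y=\pm1}(a-y)^2$ up to a constant, which is the coupling term of [SSD18]. Thus (3) smooths that term. Its weight is just large enough to make the quadratic part of $F$ convex on every graph.

For the first penalty, let $\tau=0.755$ and $\kappa=0.001$. Let $p$ be the probability density on $\mathbb R$ proportional to $\exp(-\frac1\tau\int_0^aT)$, and set

$$
\theta=\int_{\mathbb R}T^2p,\qquad w_0(a)=\frac1{\tau p(a)}\int_0^a(\theta-T^2)\,p . \tag{4}
$$

**Theorem 2.3.** *For the penalty given by (3) and (4), every $C$ and every stable point $x$,*

$$
\mathrm{cut}(T(x))\ \ge\ 0.755\ \mathrm{sdp}.
$$

*Proof:* See Appendix A. $\square$

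Formula (4) is the standard solution of Stein's equation for $p$ [Ste86]. Rounding by truncation is familiar from [FL06, CW04].

The second penalty is designed for the rounding $\mathbf{sign}(x)$ used in [SSD18]. Given $0<\epsilon\le1/8$, set

$$
\delta=\sqrt{2\epsilon},\qquad \kappa=\delta^3/3,\qquad w_0(a)=2\int_0^a\Big(1-(1-\delta)^{(1-|t|)_+}\Big)dt. \tag{5}
$$

**Theorem 2.4.** *For the penalty given by (3) and (5), every $C$ with $\mathrm{sdp}\ge1-\epsilon$ and every stable point $x$,*

$$
\mathrm{cut}(\mathbf{sign}(x))\ \ge\ 1-\sqrt{2\epsilon}.
$$

*Proof:* See Appendix A. $\square$

### 2.2 Solution by ADMM

Let $\langle x,y\rangle_D=x^TDy$ and $P=D^{-1}C$. Splitting (2) with the constraint $x=y$ gives the augmented Lagrangian

$$
\tfrac12x^TCx+\sum_id_iU(y_i)+\langle\mu,x-y\rangle_D+\tfrac\rho2\|x-y\|_D^2 .
$$

> **Algorithm 1** (ADMM for (2))
>
> **Inputs:** $C$, a penalty $U$, and $\rho\ge5$.
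>
> **Initialize:** draw $x^0$ from any density on $\mathbb R^n$, and set $\mu^0=-Px^0$.
>
> **For** $k=0,1,\dots$
>
> 1. Solve $y+U'(y)/\rho=x^k+\mu^k/\rho$ for $y=y^{k+1}$.
> 2. Set $x^{k+1}=(\rho I+P)^{-1}(\rho y^{k+1}-\mu^k)$.
> 3. Set $\mu^{k+1}=\mu^k+\rho(x^{k+1}-y^{k+1})$.

This is the vector iteration of [SSD18] with constant $\rho$, degree weights, and a smooth map in place of the sign. For our penalties, step 1 consists of $n$ monotone scalar equations. Step 2 is a linear system whose condition number in the $D$ inner product is at most $3/2$.

### 2.3 Convergence Analysis

**Theorem 2.5.** *For either penalty of Section 2.1 and every $C$, with probability one the iterates $x^k$ and $y^k$ converge to a common stable point. The limit therefore satisfies the bound of Theorem 2.3 or Theorem 2.4, respectively.*

*Proof:* See Appendix B. $\square$

*Remark*: Exact stability is not needed. If $\|D^{-1/2}\nabla F(x)\|_2\le\gamma$ and $\nabla^2F(x)\succeq-\gamma D$, then Theorem 2.3 holds with an additive loss of at most $\gamma$ (Appendix A). For that penalty $U''$ is Lipschitz and $F(0)-\inf F$ is bounded by an absolute constant. Cubic regularization [NP06] therefore finds such a point in a number of steps polynomial in $1/\gamma$ and $1/\min_id_i$.

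## 3 LIMITS OF THE VECTOR FORM

We now let $U$ be an arbitrary penalty. All instances in this section are MAX-CUT instances with nonnegative weights. To allow any entrywise rounding, define

$$
\mathrm{best}(x)=\max_{g:\ \mathbb R\to[-1,1]}\mathrm{cut}(g(x)).
$$

The function $g$ may be chosen after seeing the graph and $x$. Hence $\mathrm{best}(x)$ bounds the value of sign rounding, of every threshold cut, and the expected value of independent rounding with biases $g(x_i)$.

**Theorem 3.1.** *For every penalty there are a graph and a nondegenerate minimum $x$ of $F$ with $\mathrm{best}(x)<\frac45\,\mathrm{opt}$.*

**Theorem 3.2.** *Let $0<\eta\le1/20$ and $0<\epsilon\le\eta^{10}/2048$. For every penalty, which may depend on $\epsilon$, there are a graph with $\mathrm{opt}\ge1-\epsilon$ and a nondegenerate minimum $x$ of $F$ with*

$$
\mathrm{cut}(\mathbf{sign}(x))\ \le\ 1-(1-6\eta)\sqrt{2\epsilon}.
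$$

*Proof of Theorems 3.1 and 3.2:* See Appendix C. $\square$

Both proofs use the same mechanism. Nodes with large $|x_i|$ can hold nodes with small $|x_i|$ in a poor configuration. The penalty can destabilize that configuration only if $U''$ is well below $1$ at small arguments. But the accumulated deficit $\int_0^b(1-U'')$ is exactly the force that a node at height $b$ can exert on the others.

Let $\alpha^\star$ be the supremum over penalties of the worst value of $\mathrm{best}(x)/\mathrm{opt}$ at a stable point. Let $\Delta(\epsilon)$ be the infimum over penalties of the worst value of $1-\mathrm{cut}(\mathbf{sign}(x))$ at a stable point of a graph with $\mathrm{opt}\ge1-\epsilon$. Theorems 2.3, 2.4, 3.1 and 3.2 combine as follows.

**Corollary 3.3.** *We have $0.755\le\alpha^\star\le0.8$, and as $\epsilon\to0$,*

$$
\Delta(\epsilon)=\big(1-O(\epsilon^{1/10})\big)\sqrt{2\epsilon}.
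$$

*The same holds with "stable point" replaced by "local minimum".*

## 4 CONCLUSION

With a suitable penalty, every stable point of the vector form gives more than three quarters of the maximum cut, and ADMM converges to such a point almost surely. No penalty matches the semidefinite relaxation. On nearly bipartite graphs, the optimal guarantee for sign rounding leaves asymptotically $\pi/\sqrt2$ times as much weight uncut as the Goemans–Williamson guarantee.

The exact value of $\alpha^\star$ remains open. The negative results concern the worst local minimum of a penalty fixed before the graph. They do not cover penalties adapted to the graph, or the typical minimum reached from a random start.

## A Analysis of stable points

Throughout the appendices we write

$$
\psi=U',\qquad w(a)=a-\psi(a),
$$

so that

$$
\nabla F(x)=Lx-Dw(x),\qquad \nabla^2F(x)=L-D\,\mathbf{Diag}(w'(x)).
$$

For a penalty of the form (3), $w(a)=w_0(a)-\kappa a$. We abbreviate $\mathbf E[g]=\sum_id_i\,g(x_i)$, which is an average because $\sum_id_i=1$. With $s_{ij}=\mathbf{sign}(C_{ij})$, expansion gives

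$$
t^TLx=\tfrac12\sum_{i,j}|C_{ij}|\,(t_i+s_{ij}t_j)(x_i+s_{ij}x_j). \tag{6}
$$

**Lemma A.1.** *Let $x$ be stable for a penalty of the form (3), and let $t\in[-1,1]^n$ satisfy $t_ix_i\ge0$ for all $i$. Then*

$$
t^TLx\le\sum_id_i\,t_i\,w_0(x_i),\qquad \mathbf E[w_0']\le2(1-\mathrm{sdp})+\kappa .
$$

*Under the approximate conditions of the remark in Section 2.3, both hold with $\gamma$ added on the right.*

*Proof:* We have

$$
t^TLx=\sum_id_it_iw_0(x_i)-\kappa\sum_id_it_ix_i+t^T\nabla F(x),
$$

and $\|D^{1/2}t\|_2\le1$. This gives the first bound. For an optimal $Z$ of the relaxation,

$$
\mathbf{Tr}(Z\,\nabla^2F(x))=2(1-\mathrm{sdp})-\mathbf E[w_0']+\kappa .
$$

The left side is nonnegative, or at least $-\gamma\,\mathbf{Tr}(ZD)=-\gamma$ in the approximate case. $\square$

**Lemma A.2.** *The function $w_0$ in (4) is odd, is $C^1$, and satisfies*

$$
T^2-Tw_0=\theta-\tau w_0' . \tag{7}
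$$

*Moreover $0.511<\theta<\tau$, $w_0=1-\theta$ on $[1,\infty)$, and $-0.7\le w_0'\le1$.*

*Proof:* Since $\tau p'=-Tp$, differentiating $\tau pw_0$ gives (7). Integration by parts gives

$$
\theta=-\tau\int Tp'=\tau\int_{-1}^1p=\frac{\tau I}{I+J},\qquad I=\int_0^1e^{-ka^2}da,\quad J=\tau e^{-k},\quad k=\frac1{2\tau}.
$$

Here $I\ge1-k/3+k^2/10-k^3/42>0.816$ and $J<0.3894$. Hence $0.511<\theta<\tau$.

The integral in (4) first increases and then decreases to $0$ as $a\to\infty$, so $w_0\ge0$ on $[0,\infty)$. For $a\ge1$ this integral equals $(1-\theta)\int_a^\infty p=(1-\theta)\tau p(a)$, so $w_0(a)=1-\theta$.

At any $a\in[0,1]$ with $w_0(a)=a$, equation (7) gives $w_0'(a)=\theta/\tau<1$. Hence $w_0(a)\le a$ on $[0,1]$. Then (7) gives $\theta-1\le\tau w_0'\le\theta$ there, which implies the last claim. $\square$

We now prove Theorem 2.3.

*Proof:* Let $t=T(x)$. As $T$ is odd, nondecreasing and $1$-Lipschitz, for all real $a,b$,

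$$
(T(a)+T(b))^2\le(T(a)+T(b))(a+b).
$$

So (6) gives $t^TLt\le t^TLx$. By Lemma A.1 and (7),

$$
-t^TCt=\mathbf E[T^2]-t^TLt\ \ge\ \mathbf E[T^2-Tw_0]=\theta-\tau\,\mathbf E[w_0']\ \ge\ \theta-\tau\kappa-2\tau(1-\mathrm{sdp}).
$$

Since $\frac12(1+\theta-\tau\kappa)>0.755=\tau$, we get $\mathrm{cut}(t)\ge\tau\,\mathrm{sdp}$. In the approximate case the loss is at most $(1+\tau)\gamma/2\le\gamma$. $\square$

Next we prove Theorem 2.4.

*Proof:* Let $t=\mathbf{sign}(x)$. Call a pair $(i,j)$ violated if $t_i=s_{ij}t_j$, and let $\nu_i\in[0,1]$ be the fraction of $d_i$ carried by violated pairs. Then $1-\mathrm{cut}(t)=\sum_id_i\nu_i$.

The product in (6) equals $2(|x_i|+|x_j|)$ on a violated pair and $0$ otherwise. Therefore $t^TLx=2\sum_id_i\nu_i|x_i|$. Since $\nu_i\le\nu_i|x_i|+(1-|x_i|)_+$, Lemma A.1 gives

$$
1-\mathrm{cut}(t)\le\sum_id_i\Big((1-|x_i|)_++\tfrac12w_0(|x_i|)\Big).
$$

Put $s=1-\delta$ and $\lambda=\ln(1/s)$. Integrating (5) shows that, for all $a\ge0$,

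$$
(1-a)_++\tfrac12w_0(a)=1-\frac{s^{(1-a)_+}-s}{\lambda}=1-\frac{1-s-w_0'(a)/2}{\lambda}.
$$

The second bound of Lemma A.1 now yields $\mathrm{cut}(t)\ge(1-\epsilon-\kappa/2-s)/\lambda$. Finally,

$$
s(1+\lambda)=1-\sum_{j\ge2}\frac{\delta^j}{j(j-1)}\le1-\frac{\delta^2}2-\frac{\delta^3}6=1-\epsilon-\frac\kappa2 ,
$$

so $\mathrm{cut}(t)\ge s$. $\square$

## B Convergence analysis for ADMM

We rewrite ADMM as gradient descent on the Douglas–Rachford envelope, following [PSB14, LY19]. We use two published facts about unit-step gradient descent on a $C^2$ function whose Hessian norm is bounded by a constant less than $1$.

* If the function is subanalytic, every bounded trajectory converges to a critical point [BDL07, ABS13].
* The starting points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a null set [LPP+19].

We now prove Theorem 2.5.

*Proof:* Both penalties satisfy $0\le U''\le2$, by Lemma A.2 and (5). Both are made of finitely many pieces, each analytic up to its endpoints. Also $F$ is coercive, since $L\succeq0$, $w_0$ is bounded and $\kappa>0$.

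All inner products, norms and gradients below refer to $\langle\cdot,\cdot\rangle_D$. The operator $Q=P/\rho$ is self-adjoint, and $\|Q\|\le1/5$ because $D\pm C\succeq0$.

Steps 2 and 3 give $\mu^k=-Px^k$ for every $k$. Hence the right side of step 1 is $\xi^k=(I-Q)x^k$, and

$$
x^{k+1}-x^k=(I+Q)^{-1}(y^{k+1}-x^k). \tag{8}
$$

Define

$$
\Phi(\xi)=\max_x\Big\{\tfrac12\langle x,Qx\rangle-\tfrac12\|x-\xi\|^2\Big\}+\min_y\Big\{\tfrac1\rho\sum_id_iU(y_i)+\tfrac12\|y-\xi\|^2\Big\}.
$$

The optimizers satisfy $x=(I-Q)^{-1}\xi$ and $y+\psi(y)/\rho=\xi$. With $H=\mathbf{Diag}(U''(y))$, we get

$$
\Phi=\tfrac1\rho F(y)+\tfrac12\langle x-y,(I-Q)(x-y)\rangle,
$$

$$
\nabla\Phi=x-y,\qquad \nabla^2\Phi=(I-Q)^{-1}-(I+H/\rho)^{-1}.
$$

Thus $\Phi$ is $C^2$, subanalytic and coercive. By (8),

$$
\xi^{k+1}=\xi^k-K\nabla\Phi(\xi^k),\qquad K=(I-Q)(I+Q)^{-1}\succ0 .
$$

In the variable $K^{-1/2}\xi$ this is unit-step gradient descent, and the Hessian norm is at most $\frac32(\frac54-\frac57)<1$. The values of $\Phi$ do not increase, so the trajectory is bounded.

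Since $\xi^0$ has a density, the two facts show that $\xi^k$ almost surely converges to a point with $\nabla\Phi=0$ and $\nabla^2\Phi\succeq0$. The first condition gives $x=y$ and $Px+\psi(x)=0$, that is, $\nabla F(x)=0$. Inversion reverses the order of positive definite operators, so the second gives $I-Q\preceq I+H/\rho$. This is $\nabla^2F(x)\succeq0$. $\square$

## C Construction of poor local minima

Fix a penalty $U$. An *example* is a weighted graph together with a nondegenerate minimum $x$ of $F$. Scaling all edge weights does not affect minima, so we leave weights unnormalized. Replacing $U(a)$ by $U(ca)/c^2$ only rescales $x$, and it replaces $w(a)$ by $w(ca)/c$. We call this *rescaling*.

Suppose first that $w'(0)\le0$. On an odd cycle, $x=0$ is then a nondegenerate minimum, since $\nabla^2F(0)\succeq L\succ0$. It has $\mathrm{best}(x)=1/2$ and $\mathrm{cut}(\mathbf{sign}(x))=0$. The triangle proves Theorem 3.1, and a long odd cycle proves Theorem 3.2.

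From now on $w'(0)>0$. By Definition 2.1, $w$ has a first positive zero $a_0$, and $w>0$ on $(0,a_0)$. The mean value theorem, applied just to the left of $a_0$, shows that

$$
\text{some } a\in(0,a_0)\text{ has } 0<w(a)\le a\text{ and } w'(a)<0. \tag{9}
$$

### C.1 Two families of graphs

**Lemma C.1.** *Let $0<a<b$ satisfy $w'(a)<1$ and $w'(b)<1$. Let $\ell,u,v,V\ge0$ and $e>0$, and put $m=\ell+u+v+e$ and $M=V+e$. Suppose that*

$$
m\,w(a)=2(\ell+u)a-e(b-a),\qquad M\,w(b)=e(b-a), \tag{10}
$$

$$
\begin{pmatrix}e+2\ell-m\,w'(a)&e\\ e&e-M\,w'(b)\end{pmatrix}\succ0 . \tag{11}
$$

*Then there is an example with*

$$
\mathrm{opt}\ge1-\frac{\ell}{m+M},\qquad \mathrm{cut}(\mathbf{sign}(x))=1-\frac{\ell+u}{m+M},
$$

$$
\mathrm{best}(x)\le\frac12+\frac{V+\max_{0\le q\le1}\big(2eq-(\ell+u-v)q^2\big)}{2(m+M)} .
$$

*Proof:* We first allow loops, counted as diagonal entries of the adjacency matrix $A$. Take eight nodes $(h,\sigma,z)$ with $h\in\{a,b\}$ and $\sigma,z\in\{-1,1\}$. Give such a node the value $x=\sigma h$. The edges are as follows.

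| From | To | Weight |
|---|---|---|
| $(a,\sigma,z)$ | itself | $\ell$ |
| $(a,\sigma,z)$ | $(a,\sigma,-z)$ | $u$ |
| $(a,\sigma,z)$ | $(a,-\sigma,-z)$ | $v$ |
| $(a,\sigma,z)$ | $(b,-\sigma,-z)$ | $e$ |
| $(b,\sigma,z)$ | $(b,-\sigma,-z)$ | $V$ |

The degrees are $m$ and $M$, and (10) is the equation $Lx=Dw(x)$.

In the Hessian quadratic form, apply $2\xi_i\xi_j\ge-\xi_i^2-\xi_j^2$ on the edges of types $u$, $v$ and $V$. What remains is one copy of the form (11) for each of the four edges of type $e$. These edges form a perfect matching, so the Hessian is positive definite.

The partition by $z$ cuts everything except the loops. The partition by $\sigma$ misses exactly the types $\ell$ and $u$. This gives the first two formulas.

For $t=g(x)$, put $t_\pm=g(\pm a)$, $r_\pm=g(\pm b)$ and $q=\sqrt{(t_+^2+t_-^2)/2}$. Then

$$
-\tfrac14t^TAt=-(\ell+u)q^2-v\,t_+t_--e(t_+r_-+t_-r_+)-V r_+r_-\le-(\ell+u-v)q^2+2eq+V .
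$$

The total degree is $4(m+M)$, so the bound on $\mathrm{best}(x)$ follows.

It remains to remove the loops. Replace each node $i$ by $N$ copies with the same value. Join copies of distinct nodes $i,j$ with weight $A_{ij}/N^2$, and distinct copies of $i$ with weight $A_{ii}/(N(N-1))$. This preserves stationarity and all the cut values above.

The Hessian now splits into two invariant subspaces. On vectors constant on each group of copies, its quadratic form is unchanged. On vectors supported on group $i$ with sum zero, it has eigenvalue

$$
\frac{d_i(1-w'(x_i))}{N}-\frac{A_{ii}}{N(N-1)},
$$

which is positive for large $N$. $\square$

**Lemma C.2.** *Suppose $0<w(a)\le a$ and $w'(a)<w(a)/a$. For every $\ell$ with $w'(a)_+/2<\ell\le w(a)/(2a)$, there is an example with*

$$
\mathrm{opt}\ge1-\ell,\qquad \mathrm{cut}(\mathbf{sign}(x))=\mathrm{best}(x)=1-\frac{w(a)}{2a}.
$$

*Proof:* Repeat the construction with only the four nodes $(a,\sigma,z)$, so that $e=V=M=0$. Choose $\ell+u=w(a)/(2a)$ and $v=1-\ell-u$, so that $m=1$. The first equation of (10) holds, the Hessian is at least $(2\ell-w'(a))I\succ0$, and $w'(a)<1$. Since $v\ge\ell+u$, the maximum over $q$ is attained at $q=1$. $\square$

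### C.2 Proof of Theorem 3.1

Suppose that every example satisfies $\mathrm{best}(x)\ge\frac45\,\mathrm{opt}$.

Let $b$ be the least positive number with $\psi(b)\ge0$ and $\psi'(b)\ge1$. It exists and is less than $a_0$, by (9) and $\psi'(0)<1$. Lemma C.2 at $b$, with $\ell\downarrow0$, gives $0<w(b)\le2b/5$. Rescale so that

$$
w(b)=2/5,\qquad\text{and hence}\qquad b\ge1 .
$$

We claim that for $0<a<b$:

1. if $\psi(a)\ge0$, then $\psi'(a)<1$;
2. if $\psi(a)\ge0$, then $\psi'(a)\le\frac14+\frac54\,\psi(a)/a$;
3. if $a\le0.56$ and $0<\psi(a)\le0.22$, then $\psi'(a)\le\frac14+\frac54\,\psi(a)$.

Claim 1 is the minimality of $b$. It also shows that $w'(a)>0$ in the other two claims.

Claim 2 is trivial when $\psi'(a)\le\psi(a)/a$. Otherwise Lemma C.2 applies, and letting $\ell\downarrow w'(a)/2$ gives $1+\psi(a)/a\ge\frac45(1+\psi'(a))$, which is the claim.

For claim 3 we may assume $\psi'(a)>0$. Apply Lemma C.1 with

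$$
e=\frac{\psi(a)}{b-a},\qquad v=\tfrac12-e,\qquad \tfrac12w'(a)<\ell\le\tfrac12,\qquad u=\tfrac12-\ell,\qquad M=\tfrac52\psi(a).
$$

Since $b-a\ge0.44$, we have $e\le\frac12$ and $e\le M$, so all weights are nonnegative. Here $m=1$ and (10) holds. Condition (11) holds because $2\ell>w'(a)$ and $w'(b)\le0$.

As $\ell+u-v=e$, the lemma gives $\mathrm{best}(x)\le(\frac12+M)/(1+M)$. Letting $\ell\downarrow w'(a)/2$, we obtain

$$
\tfrac12+M\ \ge\ \tfrac45\Big(M+\frac{1+\psi'(a)}2\Big),
$$

which is claim 3.

We integrate the claims using the following consequence of Grönwall's inequality. Let $\chi'=G(a,\chi)$ on an interval, with $G$ Lipschitz in its second argument, and let $\psi\le\chi$ at the left endpoint. If $\psi'\le G(a,\psi)$ at interior points where $\chi<\psi<\chi+0.01$, then $\psi\le\chi$ on the whole interval.

* On $[0,0.56]$, use claim 3 and $\chi(a)=(e^{5a/4}-1)/5$. This gives $\psi(0.56)<0.203$.
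* On $[0.56,1]$, use claim 2 and $\chi(a)=0.763\,(a/0.56)^{5/4}-a$. This gives $\psi(1)<0.58$.
* On $[1,b]$, use claim 1 and $\chi(a)=a-0.42$. This gives $w(b)\ge0.42$.

The last bound contradicts $w(b)=2/5$. $\square$

### C.3 Proof of Theorem 3.2

*Reduction to a linear bound.* For $0<\zeta\le1$, let $\phi(\zeta)$ be the supremum of $1-\mathrm{cut}(\mathbf{sign}(x))$ over examples with $\mathrm{opt}\ge1-\zeta$. By (9) and Lemma C.2, $\phi$ is bounded below by a positive constant. It is nondecreasing. It is also concave, because a weighted disjoint union of examples is an example.

A supporting line at $\epsilon$ therefore gives $\alpha>0$ and $\beta\ge0$ with

$$
\phi(\zeta)\le\alpha+\beta\zeta\quad(0<\zeta\le1),\qquad \phi(\epsilon)=\alpha+\beta\epsilon .
$$

In particular, every example satisfies

$$
1-\mathrm{cut}(\mathbf{sign}(x))\le\alpha+\beta(1-\mathrm{opt}). \tag{12}
$$

If $\phi(\epsilon)\ge\sqrt{2\epsilon}$ we are done. Otherwise $\alpha<\sqrt{2\epsilon}\le\eta^5/32$. We will deduce from (12) that

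$$
\alpha\beta\ge\tfrac12(1-5\eta)^2 . \tag{13}
$$

Then $\phi(\epsilon)\ge2\sqrt{\alpha\beta\epsilon}\ge(1-5\eta)\sqrt{2\epsilon}$, and the theorem follows.

Increasing $\beta$ preserves (12), and the right side of (13) exceeds $1/4$. So it is enough to prove (13) under the assumption $\beta\ge1/(4\alpha)$.

*Choice of the upper level.* Let $a_1$ be the largest point of $[0,a_0]$ with $w(a_1)\ge a_1$. Then $w(a_1)=a_1$, and $0<w(a)<a$ on $(a_1,a_0)$.

Let $b_0$ maximize $w$ on $[a_1,a_0]$. Then $0<b_0<a_0$ and $w'(b_0)\le0$, so Lemma C.2 and (12) give $w(b_0)\le2\alpha b_0$. In particular $b_0\ne a_1$, and so $w'(b_0)=0$.

Rescale so that $w(b_0)=2\alpha$. Then $b_0\ge1$ and $a_1=w(a_1)\le2\alpha\le\eta$. Hence

$$
0<w\le2\alpha\quad\text{on }[\eta,1]. \tag{14}
$$

Let $b$ maximize $w(a)\exp(-\eta/a)$ on $[b_0,a_0]$. This function has positive derivative at $b_0$ and vanishes at $a_0$, so $b$ is interior. Therefore

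$$
b>1,\qquad w'(b)=-\eta\,w(b)/b^2,\qquad 2\alpha(1-\eta)\le w(b)\le2\alpha .
$$

*A lower bound on $w'$.* We claim that

$$
w'(a)\ge\frac2\beta\,(1-4\eta-a)\qquad\text{for }\eta\le a<1-4\eta . \tag{15}
$$

Since $2/\beta\le8\alpha$, we may assume $w'(a)\le8\alpha$. In Lemma C.1 take

$$
e=1,\qquad v=0,\qquad m=\frac{a+b}{2a-w(a)},\qquad \ell+u=m-1,\qquad M=\frac{b-a}{w(b)} .
$$

These choices satisfy (10). From (14) and $b-a\ge4\eta b$ we get

$$
\frac{a+b}{2a}\le m\le\frac{2b}{\eta},\qquad M\ge1,\qquad \alpha M\le\frac{b-a}{2(1-\eta)} .
$$

Put $k=-Mw'(b)=\eta(b-a)/b^2$, so that $4\eta^2/b\le k\le1$. Condition (11) is equivalent to

$$
2\ell+\frac{k}{1+k}>m\,w'(a). \tag{16}
$$

For every $\ell\in[0,m-1]$ satisfying (16), Lemma C.1 and (12) give

$$
m-1\le\alpha(m+M)+\beta\ell . \tag{17}
$$

Suppose that $b\le1/\eta$. Then

$$
m\,w'(a)\le16\alpha/\eta^2<2\eta^3\le k/(1+k),
$$

so $\ell=0$ satisfies (16). Now (17) gives

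$$
\frac{2\alpha b}{\eta}\ \ge\ \alpha m\ \ge\ \frac{b-a}{2}\Big(\frac1a-\frac1{1-\eta}\Big)\ \ge\ 6\eta^2b ,
$$

which contradicts $\alpha<\eta^5/32$.

Hence $b>1/\eta$, and so $1/m\le2\eta$. Take $\ell=m\,w'(a)_+/2$. This satisfies (16), and $\ell\le4\alpha m\le m-1$. Divide (17) by $m$ and use $\alpha M/m\le a/(1-\eta)\le a+\eta$ to obtain

$$
1-2\eta\le\alpha+a+\eta+\tfrac12\beta\,w'(a)_+ .
$$

Since $\alpha\le\eta$ and $a<1-4\eta$, this proves (15).

*Integration.* By (14) and (15),

$$
2\alpha\ \ge\ w(1-4\eta)-w(\eta)\ \ge\ \frac{(1-5\eta)^2}{\beta},
$$

which is (13). $\square$
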